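# Generic O-minimality and Differential Stability of Smooth Nonconvex Programs in Finite Dimensions

Claude

*Autonomous unpublished manuscript*

**Introduction.** The marginal value of a parametrized program is the directional derivative of its extremal value function. Under a regularity condition, Gauvin and Tolle [12] and, in Banach spaces, Nguyen Dinh Hoa [18] enclosed the Dini derivatives of this function between two bounds. The bounds do not decide whether the derivative exists, and it can fail to exist even for $C^\infty$ data (Example 4.1). Existence is known under further hypotheses such as convexity, uniqueness of Kuhn-Tucker vectors or second order conditions (see [2, 6]). It is also known when all the data are definable in an o-minimal structure (see [4, 5]).

We prove that almost all smooth data satisfy this last hypothesis on bounded sets. Our main result (Theorem 3.5) is the following. *For any o-minimal expansion of the real field by countably many relations and almost every $C^\infty$ map $F\colon R^\nu\to R^\mu$, the structure remains o-minimal when the restrictions of $F$ to cubes are added.* Polynomial boundedness and the field of exponents are preserved too. "Almost every" refers both to category and to measure.

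We apply this to finite dimensional programs with closed constraint sets definable in a common o-minimal structure. For almost all $C^\infty$ data, the marginal value exists, possibly infinite, in *every* direction and at *every* feasible parameter near which the feasible sets are uniformly compact. No constraint qualification is needed. For convex constraint sets, under the regularity condition of [18], we also identify Kuhn-Tucker vectors which give the marginal value (Theorem 4.2). With $p$ parameters, existence already holds for data of class $C^{4p+2}$, after almost any polynomial perturbation of degree at most $4p+1$. This order of smoothness does not depend on the constraint sets or on the numbers of variables and constraints (Theorem 4.3).

The closest earlier result is due to Grigoriev [13]: the real field, expanded by a restricted smooth function from a residual set, is o-minimal. Le Gal [16] gave another proof, for functions of one variable, through a transcendence condition and quasianalyticity. Both start from the pure field, although Pfaffian functions can be added afterwards [21]. The essential new points here are the arbitrary initial structure and the result for finite smoothness. The first is not a formality, since two o-minimal structures need not have a common o-minimal expansion [16, 20].

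Two ideas in the proof come from elsewhere. Kergin interpolation was used to control colliding points by Gass and Stecconi [11] and by Ancona and Letendre [1], in work on zeros of random fields. The passage from a frontier estimate to a cell decomposition follows Gabrielov [10] and van den Dries and Speissegger [9].

Section I collects the known results we use. Section II introduces the genericity condition. Section III contains the key lemma (Lemma 3.1) and the main theorem. Differential stability is treated in Section IV, and Section V discusses the hypotheses.

**I. Preliminaries.**

1\. **O-minimal structures.** Throughout, $\mathcal O$ is an expansion of the ordered field $R$ by at most countably many relations. We assume that it is *o-minimal*: every definable subset of $R$ is a finite union of points and intervals.

The word "definable" allows real parameters. Sets and maps definable *without* parameters are called *$\mathcal O$-sets* and *$\mathcal O$-maps*; there are only countably many of them. Any countable family of sets definable in one o-minimal structure consists of $\mathcal O$-sets for a suitable $\mathcal O$.

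We use the following facts [8]. They hold without parameters, because the numbers definable without parameters form an elementary substructure.

(O1) Let an $\mathcal O$-set $A$, finitely many $\mathcal O$-maps on $A$ and an integer $l\ge1$ be given. Then $A$ is a finite disjoint union of images of $C^l$ embeddings $\iota\colon R^N\to A$, $N\le\dim A$, such that each $\iota$ is an $\mathcal O$-map and the given maps composed with $\iota$ are $C^l$.

(O2) $\mathcal O$-maps do not increase dimension, and $\dim(\mathrm{cl}(A)\setminus A)<\dim A$ for every nonempty $\mathcal O$-set $A$.

(O3) A multivalued mapping whose graph is an $\mathcal O$-set has, on its domain, a selection which is an $\mathcal O$-map.

In any o-minimal structure, a definable function of one variable is piecewise $C^1$ and monotone. In particular, it has one-sided limits in $[-\infty,+\infty]$.

The structure $\mathcal O$ is *polynomially bounded* if every definable function of one variable is bounded near $+\infty$ by a power. Its *field of exponents* $\mathbb K$ then consists of those $\kappa$ for which $t^\kappa$, $t>0$, is an $\mathcal O$-map. For structures generated by semialgebraic or globally subanalytic sets, $\mathbb K=\mathbb Q$. We need Wilkie's inequality in the following form.

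THEOREM 1.1 ([22], [7, Section 5]). *Let $\mathcal O$ be polynomially bounded and let $R^*$ be an elementary extension. Let $\mathrm{val}$ be the valuation of $R^*$ whose ring consists of the finite elements. For $z\in(R^*)^N$, let $\langle z\rangle$ be the field of values of scalar $\mathcal O$-maps at $z$, and put $\gamma=\dim_{\mathbb K}\mathrm{val}(\langle z\rangle\setminus\{0\})$. Then the standard part of any tuple of finite elements of $\langle z\rangle$ lies in an $\mathcal O$-set of dimension at most $N-\gamma$.*

2\. **Kergin interpolation.** Let $\Pi_D$ be the space of polynomial maps $R^\nu\to R^\mu$ of degree at most $D$, with the monomial basis. For a list of nodes $\xi=(\xi_0,\dots,\xi_D)$ and $F\in C^D(R^\nu,R^\mu)$, put

$$I_\xi F(u)=\sum_{j=0}^D\int_{\Delta_j}F^{(j)}\Big(\xi_0+\sum_{i=1}^j\tau_i(\xi_i-\xi_0)\Big)[u-\xi_0,\dots,u-\xi_{j-1}]\,d\tau, \tag{1}$$

where $\Delta_j=\{\tau\in R^j:\tau_i\ge0,\ \sum\tau_i\le1\}$.

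THEOREM 1.2 ([15, 17]). *The operator $I_\xi$ is a linear projection onto $\Pi_D$. If a point occurs at least $r+1$ times in $\xi$, then $F$ and $I_\xi F$ have the same derivatives of order at most $r$ at that point.*

By (1), $I_\xi F$ is continuous in $\xi$, also where nodes collide. It is $C^1$ in $\xi$ if $F\in C^{D+1}$. It is polynomial in $\xi$, with rational coefficients, if $F$ is a monomial. For fixed $\xi$, the coefficients of $I_\xi F$ are distributions of order at most $D$ applied to $F$.

3\. **Negligible sets.** Let $\mathcal F=C^\infty(R^\nu,R^\mu)$, $\nu,\mu\ge1$, with its usual Fréchet topology. A property holds for *almost every* $F\in\mathcal F$ if it holds outside a Borel set which is meager, shy in the sense of [14], and null for every Gaussian measure with full support.

Such a property holds, for instance, with probability one for $F_0+\varepsilon\sum_\alpha\gamma_\alpha u^\alpha/\alpha!$. Here $F_0\in\mathcal F$ and $\varepsilon>0$ are arbitrary, and the $\gamma_\alpha$ are independent standard Gaussian vectors.

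**II. Genericity condition and $F$-sets.** A *system* on an $\mathcal O$-set $A$ is an equation in the unknown $z\in A$ of the form

$$\Lambda_zF:=\sum_{i=1}^s\sum_{|\alpha|\le r}c_{i\alpha}(z)\,\partial^\alpha F(\xi_i(z))=c(z)\in R^k. \tag{2}$$

Here $k\ge0$, the matrices $c_{i\alpha}$, the nodes $\xi_i$ and the vector $c$ are $\mathcal O$-maps, and the nodes are bounded on $A$. The system is *free* if every $\Lambda_z$ maps $\mathcal F$ onto $R^k$. It is *smooth* if it is free, $A=R^N$, and $c_{i\alpha},\xi_i,c$ are of class $C^{N+1}$.

Put $D=s(r+1)-1$, and let $\xi(z)$ list each node $r+1$ times. Theorem 1.2 gives

$$\Lambda_z=\Lambda_z I_{\xi(z)}. \tag{3}$$

Hence the range of $\Lambda_z$ and the linear relations between its rows can be read from its matrix $L(z)$ on $\Pi_D$. This matrix is an $\mathcal O$-map of $z$.

We call $F\in\mathcal F$ *$\mathcal O$-generic* if it satisfies the condition

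$(G)$ for every smooth system, $0$ is a regular value of $z\mapsto\Lambda_zF-c(z)$.

PROPOSITION 2.1. *Almost every $F\in\mathcal F$ is $\mathcal O$-generic.*

Proof. Fix a smooth system and a dense linear subspace $H\subset\mathcal F$. Cover $R^N$ by countably many closed balls $W$, each admitting a finite dimensional subspace $V\subset H$ with $\Lambda_zV=R^k$ for all $z$ near $W$. The set $\mathcal N_W$ of those $F$ for which (2) has a nonregular solution in $W$ is closed.

For any $F$, the map $(z,Q)\mapsto\Lambda_z(F+Q)-c(z)$ is a $C^{N+1}$ submersion near $W\times V$. Apply Sard's theorem to the projection of its zero set to $V$. It shows that $F+Q\notin\mathcal N_W$ for Lebesgue almost every $Q\in V$. So $\mathcal N_W$ is nowhere dense and shy.

Given a Gaussian measure with full support, take for $H$ its Cameron-Martin space. This space is dense, and translations by its elements preserve null sets [3]. By Fubini's theorem, some translate $\mathcal N_W-Q$ with $Q\in V$ is null. Hence $\mathcal N_W$ is null.

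There are countably many systems, and the assertion follows. ∎

*In the rest of this section and in Section III, $F$ is a fixed $\mathcal O$-generic map.*

A nonempty solution set $M$ of a smooth system is called an *$F$-manifold*. By $(G)$, it is a closed $C^1$ submanifold of $R^N$ of dimension $N-k\ge0$. An *$F$-set* in $R^q$ is a finite union of sets $\pi(M)$, where $M$ is an $F$-manifold and $\pi\colon R^N\to R^q$ is a $C^1$ $\mathcal O$-map. The notation $\pi(M)$ will always refer to such a pair.

An $F$-set is *thin* if it has a representation in which all $\dim M<q$. Thin sets are Lebesgue null, and so have empty interior.

LEMMA 2.2. *Let a system on $A$ and an $\mathcal O$-map $\pi\colon A\to R^q$ be given. The solution set is a finite disjoint union of sets $\iota(M)$, where $M\subset R^N$ is an $F$-manifold, $\iota\colon R^N\to A$ is an injective $C^1$ $\mathcal O$-map, and $\pi\circ\iota$ is $C^1$. If the system is free, then*

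$$\dim M\le\dim A-k. \tag{4}$$

*In particular, a free system with $\dim A<k$ has no solution.*

Proof. Remove the points $z$ at which $c(z)$ is not in the range of $L(z)$. Partition the rest according to the first maximal independent set of rows of $L(z)$, and on each part delete the other equations. By (3), this gives free systems with the same solutions. If the original system is free, nothing is deleted. Now apply (O1) with $l=\dim A+1$. ∎

Thus the image of the solution set of any system under any $\mathcal O$-map is an $F$-set. In particular, all $\mathcal O$-sets are $F$-sets, and so are the graphs of $F$ over the cubes $[-l,l]^\nu$, $l=1,2,\dots$.

Finite unions and projections of $F$-sets are clearly $F$-sets. So are products, obtained by juxtaposing two systems, and intersections, obtained by then restricting to $\{(z,z'):\pi(z)=\pi'(z')\}$. Therefore any set described in terms of $F$-sets by "and", "or" and "there exists" is an $F$-set. The difficulty lies in taking complements.

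Let $M$ be an $F$-manifold given by (2). Denote by $J(z)$ the list of derivatives of $F$ of order at most $r+1$ at the nodes $\xi_i(z)$. A subset of $M$ is *elementary* if it equals $\{z\in M:(z,J(z))\in A'\}$ for some $\mathcal O$-set $A'$.

The derivative of $z\mapsto\Lambda_zF-c(z)$ is an $\mathcal O$-map of $(z,J(z))$, and its kernel is the tangent space $T_zM$. So conditions on the ranks of $C^1$ $\mathcal O$-maps restricted to $M$ define elementary subsets.

LEMMA 2.3. *An elementary subset of $M$ is a finite union of sets $\iota(M')$, where $M'$ is an $F$-manifold and $\iota$ is a $C^1$ $\mathcal O$-map. For each of them, either $\dim M'<\dim M$ or $\iota(M')$ is open in $M$.*

Proof. Apply Lemma 2.2 to the system $\Lambda_zF=c(z)$, $J(z)=w$ in the unknown $(z,w)\in A'$. Compose the resulting maps with the projection $(z,w)\mapsto z$, which is injective on the solution set. We obtain continuous injections $M'\to M$, and the alternative follows from invariance of domain. ∎

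LEMMA 2.4. *Every $F$-set $E\subset R^q$ is a finite union of sets $\pi(M)$ such that $\pi|M$ has rank $\dim M$ at some point. In such a representation, $\dim M$ does not exceed the Hausdorff dimension of $E$. Moreover, an $F$-set with empty interior is thin.*

Proof. Suppose that $\pi|M$ has rank less than $d=\dim M$ everywhere. We shall represent $\pi(M)$ by $F$-manifolds of dimension less than $d$. The first assertion then follows by induction on $d$, and it implies the other two.

Put $\varphi_0(z)=|z|^2$ and $\varphi_i(z)=z_i$ for $1\le i\le N$. Let $V_z=T_zM\cap\ker\pi'(z)$. Partition $M$ into elementary subsets according to the rank of $\pi|M$ and the set of indices $i$ for which $\varphi_i'(z)$ vanishes on $V_z$. Decompose each of these subsets into pieces by Lemma 2.3.

Let $y\in\pi(M)$. The fibre $M\cap\pi^{-1}(y)$ is closed, so $(\varphi_0,\dots,\varphi_N)$ has a lexicographic minimizer $z$ on it. Assume that $z$ lies in a piece which is open in $M$.

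By the constant rank theorem, $z$ then has a neighborhood $W$ in the fibre which lies in this piece and is a connected $C^1$ manifold of positive dimension. Its tangent spaces are the spaces $V_{z'}$. Let $i$ be the first index for which $\varphi'_i(z)$ does not vanish on $V_z$. The preceding functions have zero derivative along $W$, so they are constant on $W$. Hence $z$ minimizes $\varphi_i$ on $W$, which contradicts the choice of $i$.

Every fibre therefore meets a piece $\iota(M')$ with $\dim M'<d$. The corresponding sets $(\pi\circ\iota)(M')$ have union $\pi(M)$. ∎

**III. Limits of systems and o-minimality.** When nodes collide, the equations of a free system may become dependent, and the count (4) is lost. The following lemma rewrites the system so that all $k$ equations survive the passage to the limit.

LEMMA 3.1. *For every free system (2) on $A$ there is an $\mathcal O$-map $\omega(z)=(\xi(z),U(z),b(z))$, where $U(z)\colon\Pi_D\to R^k$ has orthonormal rows, with the following properties.*

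(a) *A point $z$ solves (2) if and only if $\omega(z)$ solves*

$$U I_\xi F=b. \tag{5}$$

(b) *The solutions of (5) in $\Omega=\mathrm{cl}(\omega(A))$ form a compact set.*

(c) *Equation (5) is a free system of $k$ equations on $\Omega$.*

*The map $\omega$ does not depend on $F$, and* (a), (b) *hold for every map $F$ of class $C^D$.*

Proof. Put $T(z)=(L(z)L(z)^\top)^{-1/2}$, $U=TL$ and $b=Tc$. These are $\mathcal O$-maps, and $UU^\top$ is the identity. By (3),

$$U(z)I_{\xi(z)}=T(z)\Lambda_z, \tag{6}$$

which proves (a). On $\Omega$ the components $\xi$ and $U$ are bounded, and $I_\xi F$ is continuous in $\xi$. This proves (b).

Let $(\xi,U,b)=\lim\omega(z_j)$ be any point of $\Omega$. The rows of $U$ are orthonormal, and $UI_\xi=U$ on $\Pi_D$. So $UI_\xi$ is onto $R^k$. It remains to write this operator in the form (2).

If $\Phi\in\mathcal F$ vanishes near the nodes of $\xi$, then $\Lambda_{z_j}\Phi=0$ for large $j$. By (6) and continuity, $UI_\xi\Phi=0$. Thus $UI_\xi$ is a distribution of order at most $D$ supported on the $s$ limit nodes. By the structure theorem for distributions with finite support, it is a linear combination of derivatives of order at most $D$ at these nodes.

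By Theorem 1.2, two such combinations agree on $\mathcal F$ as soon as they agree on polynomials of degree less than $s(D+1)$. Agreement with $UI_\xi$ on these polynomials is expressed by finitely many polynomial equations over $\mathbb Q$ in $\xi$, $U$ and the coefficients of the combination. By (O3), the coefficients can be chosen as $\mathcal O$-maps on $\Omega$. ∎

Denote by $\pi_\infty(M)$ the set of finite limits of sequences $\pi(z_j)$ with $z_j\in M$ and $|z_j|\to\infty$.

LEMMA 3.2. *The set $\pi_\infty(M)$ is contained in a finite union of sets $\tilde\pi(M')$ with $\dim M'<\dim M$.*

Proof. Let $M\subset R^N$ be given by $k$ equations, and take $\omega$ from Lemma 3.1. Consider the $\mathcal O$-set

$$\Big\{\Big(\frac z{1+|z|},\ \pi(z),\ \omega(z)\Big):z\in R^N\Big\}.$$

Let $A'$ consist of the points of its closure whose first component has norm one. By (O2), $\dim A'\le N-1$. By Lemma 3.1(c), equation (5) for the third component is a free system of $k$ equations on $A'$.

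Let $z_j\in M$, $|z_j|\to\infty$ and $\pi(z_j)\to y$. By Lemma 3.1(a),(b), a subsequence of the corresponding triples converges to a solution in $A'$ with second component $y$. Lemma 2.2 represents these solutions by $F$-manifolds of dimension at most $N-1-k=\dim M-1$. ∎

COROLLARY 3.3. *Let $\pi(M)\subset R^q$ and $\dim M\le q$. There is a thin set $\Delta\subset R^q$ with the following properties.*

(a) *$\Delta$ contains the boundary of $\pi(M)$.*

(b) *If $\Gamma$ is open, homeomorphic to $R^q$ and disjoint from $\Delta$, then $M\cap\pi^{-1}(\Gamma)$ is the union of finitely many continuous sections of $\pi$ over $\Gamma$.*

Proof. The critical values of $\pi|M$ form an $F$-set by Lemma 2.3. This set is null by Sard's theorem, for which $C^1$ suffices since $\dim M\le q$. So it is thin by Lemma 2.4. Let $\Delta$ be its union with the thin set given by Lemma 3.2.

A boundary point of $\pi(M)$ outside $\pi_\infty(M)$ is a value of $\pi|M$, and it must be a critical value. This proves (a). Over $\Gamma$, the map $\pi|M$ is a proper local homeomorphism. It is therefore a finite covering, possibly empty, and it is trivial because $\Gamma$ is simply connected. ∎

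We define *$F$-cells* by the usual induction. The space $R^0$ is an $F$-cell. Given an $F$-cell $\Gamma\subset R^q$, consider continuous functions on $\Gamma$ whose graphs are $F$-sets. The graph of such a function is an $F$-cell in $R^{q+1}$. So is the band $\{(y,t):y\in\Gamma,\ h(y)<t<h'(y)\}$ between two such functions $h<h'$, where $h=-\infty$ and $h'=+\infty$ are allowed.

Every $F$-cell is an $F$-set homeomorphic to a Euclidean space. It is open exactly when no graph step is used in its construction.

PROPOSITION 3.4. *For any finitely many $F$-sets in $R^q$, there is a finite partition of $R^q$ into $F$-cells such that each of the given sets is a union of cells.*

Proof. In each dimension it suffices to treat one set. Indeed, complements of $F$-sets are then $F$-sets, and we can decompose each atom of the Boolean algebra generated by the given sets.

The case $q=0$ is trivial. Assume the proposition for $R^q$, and let $E\subset R^{q+1}$ be an $F$-set.

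*Step 1.* By Lemma 2.4 and Corollary 3.3(a), the boundary of $E$ lies in a thin set $E'=\bigcup_i\pi_i(M_i)$, with $\dim M_i\le q$. Let $\rho_i$ consist of the first $q$ components of $\pi_i$. Let $\Delta_i\subset R^q$ be the thin set which Corollary 3.3 assigns to $\rho_i(M_i)$.

Partition $R^q$ into $F$-cells compatibly with all $\Delta_i$. The open cells miss every $\Delta_i$. Over each of them, by Corollary 3.3(b), $E'$ is a finite union of graphs of continuous functions. So one integer $l_0$ bounds the number of points of the fibres $E'_y$ over all open cells.

*Step 2.* The sets $\{y:E'_y\text{ has at least }l\text{ points}\}$, $1\le l\le l_0$, are $F$-sets. Refine the partition compatibly with them. Over an open cell $\Gamma$ of the refinement, the fibres have a constant number $l$ of points, say $h_1(y)<\dots<h_l(y)$.

The functions $h_i$ are continuous. Indeed, functions from Step 1 which differ at a point still differ nearby. Since the number of values is constant, those which agree at the point must also agree nearby.

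The graph of $h_i$ is the $F$-set

$$\{(y,t):y\in\Gamma\text{ and there are }t_1<\dots<t_l\text{ in }E'_y\text{ with }t=t_i\}.$$

Divide $\Gamma\times R$ into these graphs and the complementary bands. Over a cell $\Gamma$ which is not open, keep $\Gamma\times R$ whole. We obtain a partition of $R^{q+1}$ into $F$-cells. Its open cells are connected and miss the boundary of $E$, so each lies in $E$ or is disjoint from $E$.

*Step 3.* Let $\Gamma'$ be a cell of this partition which is not open. Let $\varpi\colon R^{q+1}\to R^q$ delete a coordinate at which a graph step was used. Then $\varpi$ is injective on $\Gamma'$. Each $F$-cell contained in $\varpi(\Gamma')$ lifts to an $F$-cell in $\Gamma'$, by reinserting that graph step. Apply the induction hypothesis to $\varpi(\Gamma')$ and $\varpi(\Gamma'\cap E)$, and lift the cells contained in $\varpi(\Gamma')$. This completes the partition. ∎

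Denote by $\mathcal O_F$ the expansion of $\mathcal O$ by the restrictions of $F$ to the cubes $[-l,l]^\nu$, $l=1,2,\dots$.

THEOREM 3.5. *Let $\mathcal O$ be an o-minimal expansion of the real field by at most countably many relations. For every $\mathcal O$-generic $F$, and hence for almost every $F\in C^\infty(R^\nu,R^\mu)$, the following statements hold.*

(i) *The structure $\mathcal O_F$ is o-minimal. The sets definable in it without parameters are exactly the $F$-sets.*

(ii) *Suppose that $\mathcal O$ is polynomially bounded, with field of exponents $\mathbb K$. Then every function $u\colon(0,\varepsilon)\to R$ definable in $\mathcal O_F$ either vanishes for small $t$ or satisfies $u(t)=ct^\kappa+o(t^\kappa)$ as $t\downarrow0$, with $c\ne0$ and $\kappa\in\mathbb K$. Thus $\mathcal O_F$ is polynomially bounded, with the same field of exponents.*

Proof. (i) Every $F$-set is definable in $\mathcal O_F$ without parameters, because the nodes of a system are bounded. Conversely, the $F$-sets include the basic relations of $\mathcal O_F$. They are closed under the operations listed after Lemma 2.2 and, by Proposition 3.4, under complements. So the two classes coincide.

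A subset of $R$ definable with parameters is therefore a fibre of an $F$-set. By Proposition 3.4, it is a finite union of points and intervals.

(ii) Let $R^*$ be an $\aleph_1$-saturated elementary extension of $\mathcal O_F$. We first show that, for any $F$-manifold $M$ and any point $z$ of its extension to $R^*$,

$$\gamma:=\dim_{\mathbb K}\mathrm{val}(\langle z\rangle\setminus\{0\})\le\dim M. \tag{7}$$

Here $\langle z\rangle$ is still formed with $\mathcal O$-maps only. By Lemma 3.1(a),(b), the tuple $\omega(z)$ is finite and its standard part is a solution of (5) in $\Omega$. By Theorem 1.1, this solution lies in an $\mathcal O$-subset of $\Omega$ of dimension at most $N-\gamma$. Lemmas 3.1(c) and 2.2 give $N-\gamma\ge k$, which is (7).

Now let $u$ be definable and not identically zero near $0$. By (i), we may assume that $u>0$ near $0$, and each $u(t)t^{-\kappa}$, $\kappa\in\mathbb K$, has a limit in $[0,+\infty]$. Suppose that all these limits are $0$ or $+\infty$. Then the same is true for every monomial $m(t)=t^\kappa u(t)^{\kappa'}$ with $(\kappa,\kappa')\in\mathbb K^2\setminus\{0\}$.

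Write $u(t)=\Phi(\theta,t)$, where $\theta\in R^h$ and $\Phi\colon R^{h+1}\to R$ is definable in $\mathcal O_F$ without parameters. Put $l=h+1$. Choose positive infinitesimals $t_1,\dots,t_l\in R^*$ successively, so that each $\max\{m(t_i),1/m(t_i)\}$ exceeds all integer multiples of all products of monomials in $t_1,\dots,t_{i-1}$. This is possible by saturation, since $\mathbb K$ is countable. The $2l$ valuations of the elements $t_i$ and $u(t_i)$ are then linearly independent over $\mathbb K$.

The tuple $(\theta,t_1,\dots,t_l,u(t_1),\dots,u(t_l))$ lies in the extension of the graph of a map on $R^{h+l}$ definable in $\mathcal O_F$ without parameters. By (i), this graph is an $F$-set of Hausdorff dimension $h+l$. By Lemma 2.4, the tuple equals $\pi(z)$ for some $z$ in the extension of an $F$-manifold of dimension at most $h+l$. Its entries belong to $\langle z\rangle$, so (7) gives $2l\le h+l$. This contradicts $l=h+1$. ∎

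**IV. Differential stability.** Let $B\subset R^n$ and $C\subset R^m$ be closed. Let $f\colon R^n\times R^p\to R$ and $g\colon R^n\times R^p\to R^m$ be continuous, with $p\ge1$. In the notation of [18], consider the problem

$$(\mathscr P_a)\qquad\text{minimize } f(x,a)\quad\text{subject to } x\in B\text{ and } g(x,a)\in C.$$

Its feasible set, solution set and extremal value are $S(a)$, $P(a)$ and $f_{\inf}(a)$, with $f_{\inf}(a)=+\infty$ if $S(a)=\emptyset$.

We call $a_0$ *admissible* if $S(a_0)\neq\emptyset$ and $S$ is uniformly compact near $a_0$, that is, the sets $S(a)$ for $a$ near $a_0$ lie in one compact set. If $B$ is compact, every parameter with a feasible point is admissible. We study the limit

$$f'_{\inf}(a_0;\bar a)=\lim_{t\downarrow0}\frac{v(t)}t,\qquad v(t)=f_{\inf}(a_0+t\bar a)-f_{\inf}(a_0). \tag{8}$$

For convex $B,C$ and $C^1$ data, the regularity condition of [18], which is Robinson's condition [19], reads

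$$(R^r)\qquad g'_x(x,a)\big(\mathrm{cone}(B-x)\big)-\mathrm{cone}\big(C-g(x,a)\big)=R^m.$$

With $N$ denoting normal cones, the set of Kuhn-Tucker vectors is

$$K(x,a)=\{y^*\in N_{g(x,a)}C:\ 0\in f'_x(x,a)+y^*\circ g'_x(x,a)+N_xB\}.$$

Example 4.1. Let $\varphi(u)=e^{-1/u}$ and $\psi(u)=\frac12\varphi(u)\sin(1/u)$ for $u>0$, both extended by zero. Take $B=[0,1]\times[-1,1]$, $C=(-\infty,0]^2$ and

$$f=x_2+\psi(x_1),\qquad g=\big(\varphi(x_1)-a-x_2,\ a-\varphi(x_1)-x_2\big).$$

We have $\psi=h\circ\varphi$, where $h(\tau)=\frac\tau2\sin\log(1/\tau)$ has Lipschitz constant less than one. Hence, for $0\le a\le1/e$,

$$f_{\inf}(a)=\min_{0\le\tau\le1/e}\big(|\tau-a|+h(\tau)\big)=h(a).$$

The data are $C^\infty$, and $(R^r)$ holds at the unique solution $x=0$ of $(\mathscr P_0)$. Nevertheless, the right Dini derivatives of $f_{\inf}$ at $0$ are $-\frac12$ and $\frac12$.

THEOREM 4.2. *Let $F$ be $\mathcal O$-generic. Assume that the closed sets $B,C$ are definable in $\mathcal O$, and that the restrictions of the continuous maps $f,g$ to cubes are definable in $\mathcal O_F$. Then the following statements hold for every admissible $a_0$ and every $\bar a\in R^p$.*

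(i) *The limit (8) exists in $[-\infty,+\infty]$.*

(ii) *If $\mathcal O$ is polynomially bounded, then for small $t>0$ the function $v$ is identically $+\infty$, or identically $0$, or of the form $ct^\kappa+o(t^\kappa)$ with $c\ne0$ and $\kappa\in\mathbb K$.*

(iii) *Suppose that $B,C$ are convex, $f,g$ are $C^1$, and $(R^r)$ holds at $(x,a_0)$ for all $x\in P(a_0)$. Let $t_j\downarrow0$ and $a_j=a_0+t_j\bar a$. Then pairs $x_j\in P(a_j)$, $y_j^*\in K(x_j,a_j)$ exist for large $j$, and every sequence of such pairs is bounded. Each of its cluster points $(x_0,y^*)$ satisfies $x_0\in P(a_0)$, $y^*\in K(x_0,a_0)$ and*

$$f'_{\inf}(a_0;\bar a)=f'_a(x_0,a_0)\bar a+\langle y^*,g'_a(x_0,a_0)\bar a\rangle. \tag{9}$$

One may take, for example, $(f,g)=F$. One may also take $(f,g)=(f_0(x),g_0(x)+a)$ with $(f_0,g_0)=F$, or $f=F$ with $g$ definable in $\mathcal O$. A single negligible set of maps $F$ serves for all programs built from $F$.

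Proof. Once Theorem 3.5 is known, the argument is the usual one for definable data; compare [4, 5]. By uniform compactness, $f_{\inf}$ is definable in $\mathcal O_F$ near $a_0$. So for small $t$, either $v=+\infty$ or $v$ is a real definable function. Statements (i) and (ii) follow from Theorem 3.5.

In (iii), $f_{\inf}$ is lower semicontinuous at $a_0$ by compactness, and upper semicontinuous there by Robinson's stability theorem [19]. So the cluster points of $x_j$ lie in $P(a_0)$. Condition $(R^r)$ persists at nearby feasible points, and hence $K(x_j,a_j)\ne\emptyset$ for large $j$ [6].

If $y_j^*$ were unbounded, a normalized subsequence would converge to a nonzero $y^*\in N_{g(x_0,a_0)}C$ with $-y^*\circ g_x'(x_0,a_0)\in N_{x_0}B$, for some $x_0\in P(a_0)$. This contradicts $(R^r)$. So the pairs are bounded, and the Kuhn-Tucker relations pass to the limit.

Put $a(t)=a_0+t\bar a$. The function $v$ is $C^1$ for small $t>0$. We claim that, for all sufficiently small $t>0$,

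$$v'(t)=f'_a(x,a(t))\bar a+\langle y^*,g'_a(x,a(t))\bar a\rangle\quad\text{for all }x\in P(a(t)),\ y^*\in K(x,a(t)). \tag{10}$$

The set of $t$ at which (10) fails is definable. If it is infinite, then on some interval there is a $C^1$ selection $(x(t),y^*(t))$ of pairs violating (10). Both vectors $\pm\dot x$ are tangent to $B$, and both vectors $\pm(g_x'\dot x+g'_a\bar a)$ are tangent to $C$. Hence

$$(f'_x+y^*\circ g'_x)\dot x=0,\qquad\langle y^*,g'_x\dot x+g'_a\bar a\rangle=0.$$

It follows that $v'=f'_x\dot x+f'_a\bar a=f'_a\bar a+\langle y^*,g'_a\bar a\rangle$, a contradiction. This proves the claim.

The definable function $v'$ has a limit at $0$, and $v$ is continuous at $0$. By the mean value theorem, this limit equals (8). Putting $t=t_j$ in (10) and passing to the limit gives (9). ∎

The proof of (i) and (ii) uses only the definability of the extremal value function. It therefore applies as well to semi-infinite, min-max and bilevel programs whose data are definable in $\mathcal O_F$, at parameters where the value is finite.

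For data of finite smoothness we use Lemma 3.1 directly. Fix linear maps $\Theta\colon R^p\to R^{p'}$ and $\Xi\colon R^p\to R^{1+m}$, and consider data

$$(f,g)(x,a)=F(x,\Theta a)+\Xi a. \tag{11}$$

A general dependence on $a$ corresponds to $\Theta=\mathrm{id}$, $\Xi=0$. Right-hand side perturbations correspond to $p'=0$, $\Xi a=(0,a)$.

THEOREM 4.3. *Let $B\subset R^n$ and $C\subset R^m$ be closed sets definable in a common o-minimal expansion of the real field, and let $F_0\in C^{4p+2}(R^{n+p'},R^{1+m})$. For Lebesgue almost every $Q\in\Pi_{4p+1}$, the program (11) with $F=F_0+Q$ has the following property: the limit (8) exists in $[-\infty,+\infty]$ for every admissible $a_0$ and every $\bar a\in R^p$.*

Proof. Choose $\mathcal O$ so that $B,C,\Theta,\Xi$ are definable without parameters. We may replace $B$ by its intersections with countably many cubes, so assume that $B$ is compact. We may also assume $|\bar a|=1$.

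Fix a positive integer $l_0$ and a rational number $\sigma$. It suffices to exclude, for almost every $Q$, that

$$\liminf_{t\downarrow0}v(t)/t<\sigma<\limsup_{t\downarrow0}v(t)/t \tag{12}$$

for some admissible $a_0$ with $|a_0|\le l_0$ and some unit vector $\bar a$.

*Step 1: the exceptional set.* Put $\hat C=(-\infty,0]\times C$ and $e=(1+m)(1+n)$. By (O1), partition $B$ and $\hat C$ into finitely many $C^1$ manifolds $B'$ and $C'$ which are $\mathcal O$-sets. Let $\Sigma$ be the set of triples $(x,w,J)$ such that $x\in B'$ and $w\in C'$ for some pair $B',C'$, and $J$ is a $(1+m)\times n$ matrix with

$$J(T_xB')+T_wC'\neq R^{1+m}. \tag{13}$$

Let $\beta=\dim B'$ and $\gamma=\operatorname{codim}C'$. Condition (13) says that an induced $\gamma\times\beta$ matrix is not onto. The matrices $J$ with this property form a set which is empty or has codimension at least $\beta-\gamma+1$. The part of $\Sigma$ over $B'\times C'$ therefore has dimension at most

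$$\beta+(1+m-\gamma)+(1+m)n-(\beta-\gamma+1)=e-1.$$

So $\dim\Sigma\le e-1$.

Put $l=2p+1$ and $k=le$. Let $A$ be the $\mathcal O$-set of tuples $z=(a,\bar a,\eta,(\tau_i,x_i,w_i,J_i)_{i\le l})$ such that

$$|a|\le l_0,\quad|\bar a|=1,\quad \eta\in R,\quad 0<\tau_i\le1,\quad(x_i,w_i,J_i)\in\Sigma,$$

and the nodes $\xi_i=(x_i,\Theta(a+\tau_i\bar a))$ are pairwise distinct. Then $\dim A\le2p+k$. On $A$ consider the system

$$F(\xi_i)=w_i-\Xi(a+\tau_i\bar a)+(\eta+\sigma\tau_i,0),\qquad F'_x(\xi_i)=J_i\qquad(i\le l). \tag{14}$$

It has $k$ equations and is free, because its nodes are distinct. Apply Lemma 3.1, in which now $D=2l-1=4p+1$. Define

$$A_0=\{(\tau_1,\dots,\tau_l,\omega(z)):z\in A\},\qquad A_i=\mathrm{cl}(A_{i-1})\cap\{\tau_i=0,\ \tau_{i+1}>0,\dots,\tau_l>0\}.$$

Each $A_i$ is disjoint from $A_{i-1}$. So (O2) gives $\dim A_l\le2p+k-l=k-1$.

For $F=F_0+Q$ with $Q\in\Pi_D$, equation (5) reads $UQ=b-UI_\xi F_0$. Its right side is $C^1$, since $F_0\in C^{D+1}$, and $U$ has rank $k$. Over each $C^1$ piece of $A_l$, the pairs (point, $Q$) solving it therefore form a $C^1$ manifold of dimension less than $\dim\Pi_D$. The projection of this manifold to $\Pi_D$ is null. Thus, for almost every $Q$,

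$$\text{equation (5) has no solution in }A_l. \tag{15}$$

*Step 2: (12) contradicts (15).* Assume (12), and put $\eta=f_{\inf}(a_0)$. The epigraph of $f_{\inf}$ is the closed set

$$E=\{(a,\zeta):F(x,\Theta a)+\Xi a-(\zeta,0)\in\hat C\text{ for some }x\in B\}.$$

By (12), the point $(a_0+t\bar a,\eta+\sigma t)$ lies in $E$ for arbitrarily small $t>0$, and outside $E$ for arbitrarily small $t>0$. So it lies on the boundary of $E$ for a sequence $t_j\downarrow0$, $t_j\le1$. Put $a_j=a_0+t_j\bar a$, and choose $x^j\in B$ with

$$w^j:=F(x^j,\Theta a_j)+\Xi a_j-(\eta+\sigma t_j,0)\in\hat C.$$

The triple $(x^j,w^j,F'_x(x^j,\Theta a_j))$ belongs to $\Sigma$. Otherwise the implicit function theorem on $B'\times C'$ would make $(a_j,\eta+\sigma t_j)$ an interior point of $E$.

No node $(x^j,\Theta a_j)$ occurs infinitely often. If one did, then $\Theta\bar a=0$, and for one fixed $x\in B$ the affine curve

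$$t\mapsto F(x,\Theta a_0)+\Xi(a_0+t\bar a)-(\eta+\sigma t,0)$$

would meet $\hat C$ for arbitrarily small $t>0$. Since $\hat C$ is definable in $\mathcal O$, the curve would lie in $\hat C$ for all small $t>0$, contrary to (12). Passing to a subsequence, we may therefore assume that all the nodes are distinct.

We claim that, for $0\le i\le l$ and any distinct indices $j_{i+1},\dots,j_l$, the set $A_i$ contains a solution of (5) with

$$(\tau_{i+1},\dots,\tau_l)=(t_{j_{i+1}},\dots,t_{j_l}).$$

For $i=0$, this follows from (14) and Lemma 3.1(a). To pass from $i-1$ to $i$, fix $j_{i+1},\dots,j_l$ and let $j_i\to\infty$. By Lemma 3.1(b), a subsequence of the corresponding solutions converges to a solution, and this limit lies in $A_i$.

For $i=l$, the claim contradicts (15). ∎

**V. Concluding remarks.** The conditions $(R^r)$ and $(G)$ do different work. The first is imposed at the optimal solutions and makes the Dini derivatives finite. The second is imposed once on the data and makes the upper and lower Dini derivatives equal at all admissible parameters. Together they give the exact formula (9).

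Remark 5.1. Countability cannot be omitted from Theorem 3.5. By Zorn's lemma there is a maximal o-minimal expansion of the real field. The functions $F\in C^\infty(R,R)$ whose restrictions can be added to it are those whose restrictions are already definable in it. They form a linear subspace which does not contain the function $\psi$ of Example 4.1. This subspace is disjoint from its translate by $\psi$, so its complement is neither meager nor shy.

Remark 5.2. The restriction of an $\mathcal O$-generic $F$ to a cube is never definable in $\mathcal O$. Indeed, suppose that $F=\Phi(\theta,\cdot)$ on a cube, with $\theta\in R^h$ and $\Phi$ an $\mathcal O$-map. Evaluation at $h+1$ rational points gives a solvable free system on $R^h$ with more than $h$ equations, contrary to Lemma 2.2. By Theorem 3.5, therefore, no o-minimal expansion of the real field by countably many relations is maximal.

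Remark 5.3. In contrast to the bounds of [18], our results require a finite dimensional decision variable. We do not claim that the order $4p+2$ in Theorem 4.3 is the least possible.
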